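# Aperiodic Communicating POMDPs with Adversarial Rewards and Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study an agent that acts for $T$ rounds, without resets, in an unknown finite partially observable Markov decision process (POMDP). An oblivious adversary assigns a new reward to every action-observation pair on every round, and the agent sees only the reward that it collects. We assume that $d$ uniformly random actions lead from any hidden state to any hidden state with probability at least $p$, where $d$ and $p$ are known. For every $\delta>0$, we give an algorithm, *Magellan*, whose regret against a given finite class of finite-state controllers is $O(T^{2/3+\delta})$. The controllers need not mix, and the observations need not identify the state. The exponent $2/3$ cannot be lowered, even for known, deterministic, fully observed dynamics. The guarantee is statistical: the algorithm is not computationally efficient.

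## 1 INTRODUCTION

An agent that faces adversarial rewards has to keep trying alternatives to its current policy. If the world has a state, each experiment has a side effect: the agent is no longer where that policy would have taken it. Much of the theory of online Markov decision processes (MDPs) removes this difficulty by assuming that every policy forgets its starting point.

Arora, Dekel and Tewari (2012) took a different route. In their deterministic MDPs a policy may remember its starting point forever, but the agent can steer back onto the policy's trajectory, an operation they call *lock-in*. They proved a regret bound of $O(T^{3/4}\sqrt{\log T})$, and asked whether comparable guarantees exist under stochastic transitions or partial observation of the state.

Partial observation undermines lock-in. The agent can wander until it has some chance of being in the right state, but it cannot tell whether it has arrived. The evidence may accumulate arbitrarily slowly, and the next experiment destroys it. We show that this has no effect on the optimal exponent of regret, provided that rewards are attached to what the agent does and observes.

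On round $t$ the agent takes an action $a_t$, sees an observation $o_t$, and collects $r_t(a_t,o_t)\in[0,1]$. The functions $r_1,\ldots,r_T$ are arbitrary and fixed in advance. The benchmark is a finite class $\Pi$ of controllers with $m$ memory states, which react to observations but not to the adversarial rewards. If $(a^\pi_t,o^\pi_t)$ is the trajectory obtained by following $\pi$ from round one, the agent's *regret* is

$$\max_{\pi\in\Pi}\ \mathbb E\Big[\sum_{t=1}^T r_t(a_t^\pi,o_t^\pi)\Big]-\mathbb E\Big[\sum_{t=1}^T r_t(a_t,o_t)\Big].$$

Our main result (Theorem 4) assumes that $d$ random actions connect any two hidden states with probability at least $p$. The dynamics are fixed and otherwise unknown. For every $\delta>0$, the Magellan algorithm has regret at most

$$\big(2dm|\mathcal A||\mathcal O|/p\big)^{C(\delta)}\;|\Pi|^{1/3}\,T^{2/3+\delta},$$

where $\mathcal A$ and $\mathcal O$ are the sets of actions and observations. If the dynamics are known, $|\Pi|^{1/3}$ improves to $\log(2|\Pi|)$.

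The algorithm rests on two ideas. The first is a substitute for lock-in. By restarting at well chosen times, the agent can imitate any controller, from any hidden state, for $h$ rounds at a total cost of about $\sqrt h$. It never needs to know the state. The reason is that a controller started in the right state can hold a noticeable advantage over a restarting agent at only $O(\log(2m/p))$ scales.

With fixed-length episodes, this cost leads to regret of order $T/\sqrt h+\sqrt{hT}\ge T^{3/4}$. The second idea is to concentrate exploration on a random Cantor-like set of dimension $1/2$, which leaves long uninterrupted gaps. Such clustered samples are strongly correlated. We cancel the effect of the correlation by overreacting to recent samples in the short gaps of the set.

### 1.1 RELATED WORK

Even-Dar et al. (2009) introduced online MDPs under a uniform mixing assumption. Without mixing, Dekel and Hazan (2013) improved the bound of Arora et al. (2012) to $\tilde O(T^{2/3})$ for deterministic MDPs, and Dekel et al. (2014) proved a matching lower bound. For stochastic communicating MDPs, Chandrasekaran and Tewari (2021) treated full information, and Dai et al. (2022) obtained $\tilde O(T^{2/3})$ bandit regret with an inefficient algorithm. Both require an observed state, known transitions, and a state in which the agent can wait. We require none of these, although our connectivity parameter refers to random actions and theirs to optimal ones.

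For POMDPs with fixed rewards, Even-Dar et al. (2005) used random actions as approximate resets and obtained asymptotic guarantees. We borrow this device. Regret bounds for POMDPs typically assume that observations identify the state in a quantitative sense, together with mixing (Azizzadenesheli et al., 2016; Xiong et al., 2022) or episodic resets (Liu et al., 2022).

The closest work on unverifiable lock-in is that of Feige et al. (2017). In their hidden bandit problem, adversarial rewards are attached to *hidden* states, and an agent searches for a reference trajectory by restarting. They prove an upper bound of order $T\log\log T/\log^{1/4}T$ and a lower bound of order $T/\log^{3/2}T$. Their lower bound is the reason that we attach rewards to observations. To our knowledge, no bound of the form $T^{1-c}$ was known in our setting.

We also use the halfspace argument of Blackwell (1956), and exponential weights with occasional probes as in label-efficient prediction (Cesa-Bianchi and Lugosi, 2006). Lemma 5 is a one-sided relative of the dyadic maximal inequality of Peligrad and Utev (2005).

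## 2 PRELIMINARIES

Let $\mathcal S$ be a set of $n$ hidden states, and let $\mathcal A$ and $\mathcal O$ be finite. A *model* $\theta$ consists of an initial distribution on $\mathcal S$ and a kernel $\theta(s',o\mid s,a)$ that generates the next state and the observation. We write $y_t=(a_t,o_t)$ and $\mathcal Y=\mathcal A\times\mathcal O$.

A *controller* has a memory in $\{1,\ldots,m\}$ with a given initial distribution. It draws its action from a distribution that depends on its memory, and then updates the memory, possibly at random, using $y_t$. We assume that $\Pi$ contains the controller that plays uniformly at random. Adding it at most doubles $|\Pi|$.

**Assumption 1.** *For all $s,s'\in\mathcal S$, a sequence of $d$ independent uniformly random actions leads from $s$ to $s'$ with probability at least $p>0$.*

The agent knows $n,d,p,T$ and $\Pi$. Note that $n\le1/p$. The assumption holds for some $d$ and $p$ exactly when random actions induce an irreducible aperiodic chain, so it is a stochastic counterpart of Assumption 1 of Arora et al. (2012).

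We take $T\ge3$ and let $D$ be the least power of two with $D\ge d\lceil 3\ln T/p\rceil$. A *restart* plays $D$ uniformly random actions, ignores their outcomes, and then draws a uniformly random memory. Every $d$ random actions contract total variation distance by a factor of at most $1-p$. Hence, whatever happened earlier, the pair (state, memory) after a restart is within $T^{-3}$ in total variation of a fixed distribution $\nu_\theta$. Every entry of $\nu_\theta$ is at least

$$p_0=p/m .$$

An *ideal* restart draws the pair exactly from $\nu_\theta$. We let $Q^{\theta,\pi}_u$ be the law of the first $u$ action-observation pairs generated by $\pi$ after an ideal restart.

We write $\mathrm{Hel}^2(P,Q)=1-\sum_y\sqrt{P(y)Q(y)}$. Its square root is a metric, and total variation distance is at most $\sqrt{2\,\mathrm{Hel}^2}$. Finally, $x^+=\max(x,0)$, applied entrywise to arrays.

### 2.1 MIXING AND OBSERVABILITY CAN BOTH FAIL

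Consider two hidden states that emit coin flips with biases $1/2\pm\epsilon$. One action keeps the state, and the other redraws it uniformly. Assumption 1 holds with $d=1$ and $p=1/4$ for every $\epsilon$. Yet the policy that always keeps the state has two recurrent classes, and telling them apart takes on the order of $1/\epsilon^2$ rounds. Our bounds hold uniformly over such models, including those in which $\epsilon$ depends on $T$.

Assumption 1 also admits the hard instance of Dekel et al. (2014). They prove that a two-armed adversarial bandit with losses $\ell_t\in[0,1]^2$ and unit switching costs has minimax regret $\tilde\Omega(T^{2/3})$. Let the state be the previous action, let the observation reveal that state, and set $r_t(a,o)=1-(\ell_t(a)+\mathbf 1\{a\ne o\})/2$. Then $d=1$ and $p=1/2$, and regret against the two constant controllers is half the switching-cost regret, up to an additive constant. So the exponent $2/3$ cannot be improved.

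## 3 SOLUTION FOR A SINGLE INTERVAL

We first solve a simpler task, which is to imitate a prescribed behavior for one interval. Fix $\delta\in(0,1/4]$ and a power of two $H$. In this section all restarts are ideal, and every interval has a length that is a power of two and at most $H$.

A *run* follows a restart. It declares a controller $\pi\in\Pi$ and a *cap* $u$, which is a power of two. It then follows $\pi$ until a stopping time between $1$ and $u$, based on the pairs $y$ that it sees. We charge a fictitious *fee* of $\sqrt u$ on its first round. A *plan* for an interval alternates restarts and runs until the interval ends, with caps no larger than the interval. Plans may be adaptive and randomized, but they do not look at received rewards.

The *footprint* $x^\theta(\sigma)$ of a plan $\sigma$ under a model $\theta$ records the probability $x_t(y)$ that round $t$ lies in a run and has $y_t=y$. It also records the expected fee paid on each round. The footprint $\mu^{\theta,\pi}$ of a controller is the sequence of laws of $y_t^\pi$ under $\theta$, with no fees. For an interval $I$, we write

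$$\langle x,r\rangle_I=\sum_{t\in I}\sum_y x_t(y)r_t(y),\qquad \|x\|_I=\sum_{t\in I}\sum_y|x_t(y)|,$$

and we let $\mathrm{fee}_I(x)$ be the expected fee paid during $I$.

Suppose for now that a model $\theta$ and the rewards $r$ on $I=\{0,\ldots,h-1\}$ are given. Let $\lambda_u=D+2\sqrt u$ and $B=D+3$. We define a *baseline* by $b_t=0$ for $t\ge h$ and, going backwards,

$$g_t=\max_{\pi,u,\tau}\ \mathbb E\Big[\sum_{s=t}^{\tau-1}r_s(y_s)+b_\tau\Big]-\lambda_u,\qquad b_t=\min\{g_t,\ b_{t+1}+1\}. \tag{1}$$

The maximum is over runs that start on round $t$, with $u\le h$ and $t<\tau\le\min(t+u,h)$. The *surplus* on round $t$ is

$$\xi_t=r_t(y_t)+b_{t+1}-b_t\in[-1,B],$$

where the upper bound follows from $g_t\ge b_{t+1}-\lambda_1$. We set $\xi_t=0$ for $t\ge h$.

Call $t$ *tight* if $t<h$ and $b_t=g_t$. If $t$ is not tight, then $\xi_t\le0$. If $t$ is tight, then a run with cap $u$ that starts at $t$ has expected total surplus at most $\lambda_u\le B\sqrt u$. Our key lemma says that choosing the starting state, instead of drawing it from $\nu_\theta$, gains little more. It is proved in Appendix A.

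**Lemma 1.** *There is $c(\delta)\ge1$ such that the following holds with $K=B(2/p_0)^{c(\delta)}$. Start any $\pi\in\Pi$ on any round $t$, from any distribution of state and memory, under $\theta$. If $u$ is a power of two and $\tau\in[t,t+u]$ is a stopping time of the observed pairs, then*

$$\mathbb E\Big[\sum_{s=t}^{\tau-1}\xi_s\Big]\le Ku^{1/2+\delta}.$$

Set $W=KH^\delta/\delta+BD$. We call two models *close* if

$$\mathrm{Hel}^2\big(Q_u^{\theta,\pi},Q_u^{\theta',\pi}\big)\le\frac{u}{1000\,WH}\quad\text{for all }\pi\in\Pi\text{ and all powers of two }u\le H. \tag{2}$$

Next we build a plan that nearly earns the baseline under every model close to $\theta$. The *fair run* at $t$ is the maximizer in (1), with one change if $t$ is not tight. In that case, after its first round, it stops with the probability that makes its expected surplus exactly $\lambda_u$. Such a probability exists because the maximizer has expected surplus above $\lambda_u$, while $\xi_t\le0$.

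Thus, under $\theta$, a fair run has expected surplus $\lambda_u$. By the optimality in (1), cutting it short at a stopping time cannot raise this expectation.

Algorithm 1 plays fair runs in *stretches*, and abandons a stretch that falls too far behind.

---

**Algorithm 1**: Plan for known rewards

**input:** model $\theta$, interval $I$ of length $h$, rewards $r$
**initialize:** compute the baseline (1); $Y\leftarrow0$; $F\leftarrow0$
**repeat** until $I$ ends:

1. Restart, and let $u$ be the cap of the fair run at the current round.
2. Set $Y\leftarrow Y-\lambda_u$ and $F\leftarrow F+\sqrt u$.
3. Play the fair run. After each round, add $\xi_t$ to $Y$, and cut the run short if $Y\le-8W\sqrt h$.
4. If $Y\le-8W\sqrt h$ or $F\ge18W\sqrt h$, end the stretch and reset $Y$ and $F$ to zero.

---

**Lemma 2.** *(a) If $x$ is the footprint under $\theta$ of a controller, or of a plan for an interval containing $I$, then*

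$$\langle x,r\rangle_I\le b_0+W\big(\sqrt h+\mathrm{fee}_I(x)\big).$$

*(b) If $x$ is the footprint of Algorithm 1 under a model $\theta'$ close to $\theta$, then*

$$\langle x,r\rangle_I-\mathrm{fee}_I(x)\ge b_0-19W\sqrt h .$$

*Proof.* (a) Regard a controller as one long run. The reward collected in runs equals $b_0$, plus the surplus in runs, plus the sum of $b_{t+1}-b_t$ over restart rounds. By Lemma 1, a run already in progress when $I$ begins contributes at most $KH^\delta\sqrt h$ in expectation, and each later run contributes at most $KH^\delta\sqrt u$. Each restart contributes at most $BD$, and every restart but the last is followed by a run that starts in $I$. Adding these terms gives (a).

(b) Since $b_t\le b_{t+D}+D$, the baseline drops by at most $D$ during a restart. Telescoping, and recalling that $\lambda_u=D+2\sqrt u$, we get on every trajectory

$$\text{reward in runs}-\text{fees}\ \ge\ b_0-D+\sum_{\text{stretches}}(Y+F), \tag{3}$$

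where $Y$ and $F$ are the values at the end of each stretch. Say that a stretch *fails* if it ends with $Y\le-8W\sqrt h$.

We first bound the conditional probability of failure under $\theta$, given the history before the stretch. View $Y$ as a process indexed by the rounds that the stretch spends in runs, frozen when the stretch ends. Its increments are surpluses minus predictable nonnegative charges.

Consider any window of $2^i$ steps, stopped at any stopping time. The run in progress contributes at most $K2^{(1/2+\delta)i}$ in conditional expectation, by Lemma 1. Each later run contributes at most zero, by fairness. Lemma 5 of Appendix A, with $A=K/\delta$, therefore gives $\mathbb E[Y^+]\le W\sqrt h$ for the final value of $Y$.

If we let the last run finish instead of cutting it, the final value would have mean zero. Finishing adds at most $W\sqrt h$ in expectation, so $\mathbb E[Y]\ge-W\sqrt h$. Hence $\mathbb E[(-Y)^+]\le2W\sqrt h$, and the stretch fails with probability at most $1/4$.

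Now we change the model. The caps in one stretch always sum to at most $\sqrt h\,(18W\sqrt h+\sqrt h)\le19WH$. Generate each run by drawing all $u$ of its pairs, whether or not they are used. By (2) and induction on the number of draws, using $(1-s)(1-s')\ge1-s-s'$, the laws of the stretch under $\theta$ and $\theta'$ satisfy $\mathrm{Hel}^2\le0.019$. Their total variation distance is below $1/4$, so under $\theta'$ the stretch fails with conditional probability at most $1/2$.

Every stretch ends with $Y\ge-9W\sqrt h$. A stretch that does not fail either has $F\ge18W\sqrt h$ or is the last one. Therefore

$$Y+F+18W\sqrt h\cdot\mathbf 1\{\text{last stretch}\}$$

has nonnegative conditional mean. Summing over stretches and using (3) proves (b). $\square$

The minimax theorem now removes the need to know the rewards.

**Theorem 3.** *Let $\Theta'$ be a finite set of pairwise close models that satisfy Assumption 1, and let $q$ be a distribution on $\Theta'$. Let $z$ be a convex combination of footprints, under models in $\Theta'$, of controllers and of plans for intervals containing $I$. Then there is a plan $\sigma$ for $I$ whose average footprint $\bar x=\sum_\theta q(\theta)x^\theta(\sigma)$ satisfies*

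$$\|(z-\bar x)^+\|_I+\mathrm{fee}_I(\bar x)\ \le\ W\big(20\sqrt{|I|}+\mathrm{fee}_I(z)\big). \tag{4}$$

*Proof.* The left side is the maximum over $r\in[0,1]^{I\times\mathcal Y}$ of $\langle z-\bar x,r\rangle_I+\mathrm{fee}_I(\bar x)$. This expression is affine in $r$, and affine in $\sigma$ viewed as a mixture of the finitely many deterministic plans. By the minimax theorem, we may choose $\sigma$ after seeing $r$. Given $r$, take the model in $\Theta'$ with the largest $b_0$ and use Algorithm 1. Apply Lemma 2(a) to each component of $z$, and Lemma 2(b) to each component of $\bar x$. $\square$

## 4 SOLUTION FOR THE WHOLE HORIZON

Magellan uses a parameter $M=2^J\ge2$, and sets $H=DM^2$. We may assume $H\le T$, since otherwise the bound (10) below is trivial.

The algorithm starts by narrowing down the model. Divide the space of parameters into cubes of side $T^{-3}/(n|\mathcal O|)$. From each cube that contains a model satisfying Assumption 1, pick one such model. This gives a set $\Theta$ with

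$$\ln|\Theta|=O\big(n^2|\mathcal Y|\ln(n|\mathcal O|T)\big).$$

For each $\pi\in\Pi$ and each power of two $u\le H$, the algorithm performs $\lceil4000W(H/u)\ln(T|\Theta|)\rceil$ runs of $\pi$ of length exactly $u$. It computes a maximum likelihood model $\hat\theta\in\Theta$. It lets $\Theta'$ consist of the models in $\Theta$ that satisfy (2) relative to $\hat\theta$ with $4000$ in place of $1000$. These models are pairwise close. If the true model is known, this phase is skipped and $\Theta'$ contains only that model.

An *expert* is a pair $e=(\theta,\pi)\in\mathcal E=\Theta'\times\Pi$, with footprint $\mu^e$. We maintain a weight $q(e)$, initially one, that tracks the regret against $\pi$ *as computed under $\theta$*.

After one more restart, the remaining rounds are divided into blocks of length $H$. Each block is the root of a 4-ary tree of intervals of depth $J$, whose leaves are *slots* of $D$ rounds. We write $i(I)$ for the depth of a node and $I^-$ for its parent.

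When the algorithm reaches an internal node $I$, it computes a plan $\sigma_I$ and only then flips a fair coin. On heads it executes the plan, except that it plays uniformly random actions in the last slot of $I$. On tails it visits the four children in order.

Let $x^e_I$ be the footprint of $\sigma_I$ under the model of $e$. For any node $I$ that is reached, define the array

$$V_I(e)=\sum_{I'\supsetneq I}2^{-i(I')-1}\big(\mu^e-x^e_{I'}\big),$$

restricted to $I$, where the sum is over the ancestors of $I$.

A leaf $L$ is used as a *probe*. The algorithm plays uniformly random actions throughout $L$ and picks a uniformly random round $t\in L$. Let $\psi_\theta$ be the law of one pair $y$ under a uniformly random action after an ideal restart, and let $\omega=|\mathcal A|/p$. Every footprint under $\theta$ satisfies $x_t(y)\le\omega\psi_\theta(y)$. So for $e=(\theta,\pi)$,

$$\hat g_L(e)=\frac{V_L(e)_t(y_t)\;r_t(y_t)}{\omega\,\psi_\theta(y_t)}\in[-1,1],$$

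with the convention $0/0=0$. The algorithm multiplies $q(e)$ by $\exp\big(\eta(\hat g_L(e)-1)\big)$, where $\eta=1/(1200\,WM\ln T)$. In particular, weights never increase.

We still have to choose the plans. Let $q_I$ be the weight vector determined by the probes before $I$, leaving out a probe in the slot immediately before $I$ if there is one. Let $|q_I|$ be its sum. Put $\beta_I=2^{i(I)+1}(q_{I^-}-q_I)$, with $\beta_I=0$ at a root, and define the *target*

$$z_I=\frac1{|q_I|}\sum_e\Big(q_I(e)\,\mu^e-\beta_I(e)\,V_I(e)\Big). \tag{5}$$

The second term is the overreaction mentioned in the introduction: weight lost since the parent began is amplified by $2^{i(I)+1}$.

Say that an *overflow* has occurred once some node $I$ contains more than $32\cdot2^{J-i(I)}\ln T$ probes. Before an overflow, $q_{I^-}$ and $q_I$ differ by at most $65\cdot2^{J-i(I)}\ln T$ updates, so $q_{I^-}\le q_I\exp\big(2^{-i(I)}/(8W)\big)$. Consequently,

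$$0\le\beta_I\le\frac{q_I}{2W},\qquad q_I\le q_{I'}\le2q_I\quad\text{for every ancestor }I'. \tag{6}$$

Thus $z_I$ is a convex combination of the footprints $\mu^e$ and $x^e_{I'}$. We let $\sigma_I$ be the plan that Theorem 3 provides for $z_I$ and the distribution on models induced by $q_I/|q_I|$. After an overflow, $\sigma_I$ is a fixed arbitrary plan.

---

**Algorithm 2**: Magellan

**input:** $T,\Pi,n,d,p,\delta,M$
**initialize:** compute $\Theta'$; set $q(e)\leftarrow1$ for all $e\in\mathcal E$; restart
**for** each complete block $I$: call Visit($I$)

**procedure** Visit($I$):

1. If $I$ is a leaf, probe, update the weights, and return.
2. Compute the target (5) and the plan $\sigma_I$.
3. With probability $1/2$, execute $\sigma_I$, playing at random in the last slot.
4. Otherwise, call Visit on the four children of $I$ in order.

---

**Theorem 4.** *For each $\delta\in(0,1/4]$ there is a constant $C$, depending only on $\delta$, with the following property. Let the true model satisfy Assumption 1, and let $r_1,\ldots,r_T:\mathcal A\times\mathcal O\to[0,1]$ be any fixed sequence. Let $M$ be the least power of two that is at least $\max\{2,(T/|\Pi|)^{1/3}\}$. Then the regret of Magellan against $\Pi$ is at most*

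$$\big(2dm|\mathcal A||\mathcal O|/p\big)^{C}\;|\Pi|^{1/3}\,T^{2/3+2\delta}.$$

*If the model is known and $M$ is the least power of two that is at least $T^{1/3}$, the same bound holds with $\log(2|\Pi|)$ in place of $|\Pi|^{1/3}$.*

*Proof.* **The model.** Replacing the true model by the representative of its cube changes the law of any $T$-round interaction by $O(T^{-2})$ in total variation. So we may assume that the true model $\theta^\star$ lies in $\Theta$. Treating the restarts of the initial phase as ideal costs another $T^{-2}$.

By Markov's inequality for the square root of the likelihood ratio, a model $\theta$ is at least as likely as $\theta^\star$ with probability at most $\prod(1-\mathrm{Hel}^2)$, the product being over the runs performed. This is at most $1/(T|\Theta|)$ if $\theta$ and $\theta^\star$ violate (2) with $4000$ in place of $1000$. Hence $\theta^\star\in\Theta'$ with probability $1-O(1/T)$.

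We condition on an outcome of the initial phase with this property. Let $e^\star=(\theta^\star,\pi^\star)$, where $\pi^\star$ is the best controller.

**The tree.** Below, sums over nodes range over the nodes that are reached. In each block the expected number of such nodes at depth $i$ is $2^i$. So the expected number of probes is at most $N=MT/H=T/(DM)$, and the expected number of nodes is at most $2N$.

We repeatedly use the following fact. Given the history at the time that $\sigma_I$ is computed, a fixed descendant $l$ levels below $I$ is reached with probability $2^{-l}$.

Let $X_l$ count the probes under a reached node of height $l$, and let $\phi_l=\ln\mathbb E\,e^{sX_l}$. Then $\phi_0=s$ and

$$\phi_{l+1}=2\phi_l+\ln\cosh(2\phi_l)\le2\phi_l(1+\phi_l).$$

For $s=2^{-j}/8$, induction gives $\phi_l\le2^ls\exp(\sum_{l'<l}\phi_{l'})\le2^{l+1}s$ for all $l\le j$. Thus $\Pr(X_j>32\cdot2^j\ln T)\le2T^{-4}$. There are at most $2T$ nodes in all, so an overflow has probability at most $4T^{-3}$.

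**The cost of imitation.** For an internal node $I$, let $\bar x_I$ be the average footprint in Theorem 3, and let $c_I$ be the left side of (4). Set $c_I=0$ if an overflow precedes $I$. Otherwise, (5) and (6) give

$$\mathrm{fee}_I(z_I)\le\frac1{2W}\sum_{I'\supsetneq I}\mathrm{fee}_I(\bar x_{I'}),\qquad\text{so}\qquad c_I\le20W\sqrt{|I|}+\frac12\sum_{I'\supsetneq I}\mathrm{fee}_I(\bar x_{I'}).$$

For a fixed $I'$, the sum of $\mathrm{fee}_I(\bar x_{I'})$ over its reached proper descendants has conditional mean at most $\sum_{l\ge1}2^{-l}c_{I'}=c_{I'}$. In each block, $\mathbb E\sum_I\sqrt{|I|}=JM\sqrt D$. Summing and rearranging,

$$\mathbb E\sum_Ic_I\le40\,WJ\,T/M. \tag{7}$$

**From regret to probes.** An executed plan earns at least $\langle x^{e^\star}_I,r\rangle_I-D-1$ in conditional expectation. The term $D$ accounts for its last slot, and the term $1$ for its non-ideal restarts. A probe loses at most $D$. Therefore the regret on the complete blocks is at most

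$$\mathbb E\sum_{I\text{ internal}}\tfrac12\big\langle\mu^{e^\star}-x_I^{e^\star},r\big\rangle_I+O(DN)\ =\ M\,\mathbb E\sum_L\langle V_L(e^\star),r\rangle_L+O(DN). \tag{8}$$

The equality holds because a leaf below a node of depth $i$ is reached with conditional probability $2^{i-J}$, and $M\cdot2^{i-J}\cdot2^{-i-1}=1/2$.

Every probe $L$ is preceded by $D$ uniformly random actions. Condition on all of the tree's coins, and on the earlier probes other than one in the slot just before $L$. This determines $V_L$ and $q_{L^-}$, while for each $t\in L$ the pair $y_t$ has law within $T^{-3}$ of $\psi_{\theta^\star}$. By (2) for the uniform controller and $u=1$, we have $\|\psi_\theta-\psi_{\theta^\star}\|_1\le1/M$ for all $\theta\in\Theta'$. Writing $\mathbb E_L$ for this conditional expectation, we get for every expert

$$\Big|\,\mathbb E_L\,\hat g_L(e)-\frac{\langle V_L(e),r\rangle_L}{\omega D}\Big|\le\frac2M. \tag{9}$$

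**The cancellation.** Suppose that there is no overflow. If $I''$ is a child of $I$, then on $I''$ the definition (5) gives

$$\sum_eq_I(e)V_{I''}(e)=\sum_eq_{I^-}(e)V_I(e)+2^{-i(I)-1}|q_I|\,(z_I-\bar x_I),$$

where the first term on the right is zero at a root. Telescoping along the path to a leaf, and using (6) and $0\le r\le1$, we obtain

$$\sum_e\frac{q_{L^-}(e)}{|q_{L^-}|}\langle V_L(e),r\rangle_L\ \le\ \sum_{I\supsetneq L}2^{-i(I)}\,\|(z_I-\bar x_I)^+\|_L .$$

Sum the right side over probes, omitting any node $I$ that is preceded by an overflow. Since $2^{-i}\cdot2^{i-J}=1/M$, the expectation is at most $M^{-1}\mathbb E\sum_Ic_I$.

**Exponential weights.** For any sequence of $k$ gain vectors in $[-1,1]^{\mathcal E}$, exponential weights with rate $\eta$ has regret at most $\ln|\mathcal E|/\eta+\eta k/2$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). The vector $q_{L^-}$ lacks at most four of the updates made before $L$, so using it in place of the current weights costs $O(\eta)$ per probe.

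Combine this with (9) and the cancellation above. On the event of an overflow, bound the gain of each probe by one. We get

$$\mathbb E\sum_L\hat g_L(e^\star)\le\frac{\ln|\mathcal E|}\eta+\frac{\mathbb E\sum_Ic_I}{\omega DM}+O\Big(\frac NM\Big).$$

Now substitute this into (8), using (9) for $e^\star$ and then (7). Add the length of the initial phase and of the final incomplete block. The regret is

$$O\Big(|\Pi|\,WDH\ln T\,\ln(T|\Theta|)\;+\;\omega WH\ln T\,\ln(2|\mathcal E|)\;+\;(\omega+W\ln T)\frac TM\Big). \tag{10}$$

The first term is absent when the model is known.

Finally, $H=DM^2$, $D=O(d\ln T/p)$, $n\le1/p$, and $W=O\big(D^2(2m/p)^{c(\delta)}T^\delta/\delta\big)$. For an unknown model we may assume $|\Pi|\le T$, as the claim is otherwise trivial. Substituting the stated values of $M$, and absorbing powers of $\ln T$ into $T^\delta$, completes the proof. $\square$

## 5 DISCUSSION

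Under Assumption 1, and with adversarial rewards on actions and observations, the optimal exponent of bandit regret against a finite class of controllers is $2/3$. This is the same exponent as in a known deterministic MDP with an observed state. For this reward model, the result answers the questions of Arora et al. (2012) about stochastic transitions and partial observation together, and it allows the dynamics to be unknown.

Several questions remain. Our constant $C(\delta)$ grows as $\delta$ decreases, and we do not know whether $T^\delta$ can be replaced by a power of $\log T$. Magellan enumerates models and solves planning problems of exponential size, so it would be useful to find subclasses on which it can be made efficient. Assumption 1 also excludes transient states, and $p$ can be exponentially small in systems that are easy to navigate with well chosen actions. Can it be replaced by a condition on the best way of moving between hidden states?

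## A THE ADVANTAGE OF A CHOSEN STARTING STATE

The proof of Lemma 1 plays two facts against each other. If no stopping rule gains much on short windows, then upward fluctuations are small. Conversely, at most scales, no stopping rule gains more than a small fraction of the fluctuations.

**Lemma 5.** *Let $(Y_v)_{v=0}^{2^j}$ be adapted to a filtration $(\mathcal F_v)$, with $Y_0=0$ and $Y_{v+1}-Y_v=\zeta_v-\ell_v$, where $|\zeta_v|\le A$ and $\ell_v\ge0$ is bounded and $\mathcal F_v$-measurable. Let $A_i=A2^{(1/2+\delta)i}$. Suppose that*

$$\mathbb E[Y_\tau-Y_v\mid\mathcal F_v]\le\delta A_i$$

*for all $i<j$, all $v$, and all stopping times $\tau$ with $v\le\tau\le\min(v+2^i,2^j)$. Then $\mathbb E[Y_{2^j}^+]\le A_j$.*

*Proof.* Define the reflected process

$$S_0=0,\qquad w_v=(S_v-\ell_v)^+,\qquad S_{v+1}=(w_v+\zeta_v)^+.$$

Then $S_v\ge Y_v^+$. We prove by induction on $j$ that $\mathbb E[S_{2^j}^2]\le A_j^2$. Since $w_v^2\le S_v^2-2\ell_vw_v$, we have

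$$S_{2^j}^2\le2^jA^2+2\sum_{v<2^j}w_v(Y_{v+1}-Y_v).$$

For a dyadic set of indices $G\ni v$, let $m_G(v)=\min\{w_{v'}:v'\in G,\ v'\le v\}$. This equals $0$ when $G$ is the whole range, and $w_v$ when $G=\{v\}$. Passing from a dyadic set to its left half does not change it. Passing to its right half $G'$, with left half $G$, adds $(m_{G'}(v)-\min_Gw)^+$. Hence

$$\sum_vw_v(Y_{v+1}-Y_v)=\sum_{(G,G')}\ \sum_{v\in G'}\big(m_{G'}(v)-\min_Gw\big)^+(Y_{v+1}-Y_v),$$

where the outer sum is over pairs of sibling halves.

Fix a pair with $|G|=|G'|=2^i$, and let $v_0$ be the first index of $G'$. The coefficients in the inner sum are nonnegative, adapted and nonincreasing. Integrating over their level sets expresses that sum as an integral of stopped increments of $Y$. So its conditional mean given $\mathcal F_{v_0}$ is at most $\delta A_i\,(w_{v_0}-\min_Gw)^+$.

Let $S^G$ be the value at $v_0$ of the reflected process started from zero at the beginning of $G$. The difference between the original process and this one is nonnegative and never increases. Therefore $w_{v_0}\le S^G+w_v$ for every $v\in G$. By induction, $\mathbb E[S^G]\le A_i$, so the pair contributes at most $\delta A_i^2$ in expectation.

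There are $2^{j-i-1}$ pairs of this size. Thus

$$\mathbb E[S_{2^j}^2]\le2^jA^2\Big(1+\delta\sum_{i<j}4^{\delta i}\Big)\le2^jA^2\,4^{\delta j}=A_j^2,$$

because $4^\delta-1\ge\delta$. $\square$

Now fix $\theta$, $\pi$ and the baseline of Section 3. A *position* consists of a round $t$ and a distribution of state and memory. Let $P$ be the law of the pairs that $\pi$ generates from that position, and let $Q$ be their law when the distribution is $\nu_\theta$. Then $P\le Q/p_0$. Conditioning on observed pairs leads to a new position, by Bayes' rule. All stopping times below refer to the observed pairs and are counted from the starting position.

Put $Z_v=\xi_t+\cdots+\xi_{t+v-1}$, and for $i\ge0$ define

$$\alpha_i=B2^{(1/2+\delta)i},\qquad\rho_i=\min\big\{2^i,\ \inf\{v:|Z_v|\ge6\alpha_i\}\big\}.$$

The times $\rho_i$ are nondecreasing, and $|Z_v|\le7\alpha_i$ for $v\le\rho_i$. Call the index $i$ *bad* for the position if some stopping time $\tau\le\rho_i$ has $\mathbb E_P[Z_\tau]>\delta\alpha_i/4$. Let $\epsilon=\delta/500$ and $R=\lceil\delta^{-1}\log_2(1/\epsilon)\rceil$, so that $2^{-\delta R}\le\epsilon$ and $\alpha_i\le\epsilon\alpha_{i+R}$.

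**Lemma 6.** *A position whose round is tight has at most $c'(\delta)\ln(2/p_0)$ bad indices, where $c'(\delta)$ depends only on $\delta$.*

*Proof.* It suffices to count the bad indices in one progression $i_l=i_0+lR$, with $0\le i_0<R$. Write $\gamma_l=7\alpha_{i_l}$ and $\tau_l=\rho_{i_l}$. Let $\Lambda_l\le1/p_0$ be the likelihood ratio of $P$ to $Q$ for the pairs seen up to time $\tau_l$. Define

$$w_l=\min_{k\le l}\ p_02^{-k}\Lambda_k\ \le\ 1,$$

and call $l$ a *record* if the minimum is attained at $k=l$. We claim that $i_{l+1}$ is not bad if

$$2^{-l}\le p_0,\qquad\mathbb E_Q|\Lambda_{l+1}-\Lambda_l|\le\epsilon,\qquad P(l\text{ is not a record})\le\epsilon. \tag{11}$$

Let $\tau\le\tau_{l+1}$ be a stopping time. Put $X=Z_\tau-Z_{\tau\wedge\tau_l}$, so that $|X|\le2\gamma_{l+1}$. Under $Q$, consider the following staged rejection rule. Draw $U$ uniformly from $[0,1]$, and stop at $\tau$ or at the first $\tau_k$ with $k\le l$ and $w_k<U$, whichever comes first. Its expected surplus is

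$$\mathbb E_Q\Big[Z_{\tau\wedge\tau_0}+\sum_{k<l}w_k\big(Z_{\tau\wedge\tau_{k+1}}-Z_{\tau\wedge\tau_k}\big)+w_lX\Big].$$

Since the round is tight, this is at most $B2^{i_{l+1}/2}\le\epsilon^{l+1}\gamma_{l+1}$. We also have $\mathbb E_Q[w_k]\le p_02^{-k}$ and $\gamma_k\le\epsilon^{l+1-k}\gamma_{l+1}$. Rearranging,

$$\frac{2^l}{p_0}\,\mathbb E_Q[w_lX]\le\gamma_{l+1}\Big(\frac{2\epsilon(2\epsilon)^l}{p_0}+2\sum_{k\ge1}(2\epsilon)^k\Big)\le10\epsilon\gamma_{l+1}.$$

The weight $2^lw_l/p_0$ lies in $[0,\Lambda_l]$ and equals $\Lambda_l$ at a record. By (11), it is within $2\epsilon$ of $\Lambda_{l+1}$ in $L^1(Q)$. Hence $\mathbb E_P[X]\le14\epsilon\gamma_{l+1}$, and

$$\mathbb E_P[Z_\tau]\le15\epsilon\gamma_{l+1}\le\delta\alpha_{i_{l+1}}/4.$$

This proves the claim.

It remains to count the values of $l$ that violate (11). Put $\chi_l=\Lambda_{l+1}/\Lambda_l$ and $\kappa_l=\mathbb E_P[\ln\chi_l]\ge0$. Then $\sum_l\kappa_l\le\ln(1/p_0)$. Pinsker's inequality gives $(\mathbb E_Q|\Lambda_{l+1}-\Lambda_l|)^2\le2\kappa_l$, so the second condition fails at most $2\epsilon^{-2}\ln(1/p_0)$ times.

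For the third condition, let $x_l=\log_2(p_02^{-l}\Lambda_l/w_l)$. Then $x_0=0$ and $x_{l+1}=(x_l+\log_2\chi_l-1)^+$, so

$$x_{l+1}-x_l\le(\log_2\chi_l-\tfrac12)^+-\tfrac12\mathbf 1\{x_{l+1}>0\}.$$

Since $x_l\ge0$, the number of non-records is at most $2\sum_l(\log_2\chi_l-\frac12)^+$. For an absolute constant $C_0$ and all $\chi\ge0$,

$$\chi(\log_2\chi-\tfrac12)^+\le C_0(\chi\ln\chi-\chi+1).$$

Multiplying by $\Lambda_l$ and taking expectations under $Q$ gives $\mathbb E_P(\log_2\chi_l-\frac12)^+\le C_0\kappa_l$. So the third condition fails at most $2C_0\epsilon^{-1}\ln(1/p_0)$ times. The first fails at most $\log_2(2/p_0)$ times, and the index $i_0$ adds one more. $\square$

Different positions can have different bad indices. We handle this by a second induction, on the number of bad indices.

*Proof of Lemma 1.* The *$i$-count* of a position is its number of bad indices below $i$ if its round is tight, and $-1$ otherwise. Call a stopping time *$(i,k)$-admissible* if every position visited strictly before it has $i$-count at most $k$. This property is preserved when we decrease $i$, stop earlier, or condition on an initial segment and keep the remainder.

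We prove the following for all $k\ge0$ and $j\ge0$, by induction on $k$ and, within that, on $j$. Writing $i=j+Rk$, from every position,

$$\tau\le2^j\text{ is }(i,k)\text{-admissible}\quad\Longrightarrow\quad\mathbb E[Z_\tau^+]\le\alpha_i, \tag{12}$$

$$\tau\le2^j\text{ is }(i+1,k)\text{-admissible}\quad\Longrightarrow\quad\mathbb E[Z_\tau]\le\delta\alpha_i. \tag{13}$$

Statement (12) is Lemma 5 for the process $Z_{v\wedge\tau}$, with $A=\alpha_{Rk}$ and $\ell_v=0$. The hypothesis of that lemma is (13) for the same $k$ and smaller values of $j$.

To prove (13), let $\Gamma$ be the supremum of $\mathbb E[Z_\tau]$ over all the positions and stopping times that it covers. By (12), $0\le\Gamma\le\alpha_i$. Call a position *good* if its round is tight and $i$ is not bad for it.

First suppose that the starting position is good and that $\mathbb E[Z_\tau]\ge0$. Let $\tau'=\tau\wedge\rho_i$. Conditioning at $\tau'$ gives

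$$\mathbb E[Z_\tau]\le\mathbb E[Z_{\tau'}]+\Gamma\,P(\tau'<\tau).$$

In particular, $\mathbb E[Z_{\tau'}]\ge-\alpha_i$. Together with (12), this yields $\mathbb E|Z_{\tau'}|\le3\alpha_i$. On the event $\tau'<\tau$ we have $|Z_{\tau'}|\ge6\alpha_i$, so this event has probability at most $1/2$. As $i$ is not bad,

$$\mathbb E[Z_\tau]\le\delta\alpha_i/4+\Gamma/2. \tag{14}$$

This also holds trivially if $\mathbb E[Z_\tau]<0$.

From an arbitrary position, let $\rho$ be the first time at which the position is good. A position visited before $\tau\wedge\rho$ either has a round that is not tight, or has $i$ as a bad index. In both cases its $i$-count is at most $k-1$.

If $k=0$, none of these rounds is tight, and $Z_{\tau\wedge\rho}\le0$. If $k\ge1$, then $\tau\wedge\rho$ is $(i-R,k-1)$-admissible, and (12) for $k-1$ gives $\mathbb E[Z_{\tau\wedge\rho}]\le\alpha_{i-R}\le\delta\alpha_i/4$. Applying (14) from time $\rho$ onwards, we find $\Gamma\le\delta\alpha_i/2+\Gamma/2$. This proves (13) and completes the induction.

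Finally, take $k=\lceil c'(\delta)\ln(2/p_0)\rceil$. By Lemma 6, every stopping time is now admissible. So for $\tau\le u=2^j$, (13) gives

$$\mathbb E[Z_\tau]\le B\,2^{Rk}\,u^{1/2+\delta},$$

and $2^{Rk}\le(2/p_0)^{c(\delta)}$ for a suitable $c(\delta)$. $\square$
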